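# Batch-Size Schedules and Regret in Stochastic Gradient Descent: A Square-Root Law in Fisher Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zantedeschi and Muthuraman (2026) show that plain stochastic gradient descent (SGD) matches the van Trees bound $d/N$ in rate, and leave open how the constant must depend on the Fisher information $F$. We answer this for online SGD, where each observation is charged the Fisher-metric error of the iterate in force when it arrives. Let $F$ have spectrum in $[\mu,M]$ and put $\kappa=M/\mu$. For deterministic schedules with nondecreasing batch sizes, the best worst-case regret is $\Theta(d\kappa\log N)$ as $N\to\infty$. We construct a schedule of long steps and oscillating batch sizes with regret $O(d\sqrt\kappa\log N)$. It uses no momentum, averaging or preconditioning. No method that combines past gradients with data-independent scalar weights improves this order. In large dimension, neither does any rule that chooses steps and batches from past data. One random rescaling of our batches gives expected risk $O(d\sqrt\kappa/N)$ at every large $N$, which no deterministic schedule with nonnegative steps achieves.

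## 1. Introduction

An implementation of SGD must decide how far to move and how many observations to collect before moving. In the diffusion analysis of Zantedeschi and Muthuraman (2026), henceforth ZM, these choices set the noise level only through the temperature $\eta/b$. ZM prove a $1/N$ bound on the Fisher-metric risk for steps $\eta_0/t$ (their Theorem 6.5) and a lower bound of order $d/N$ (Proposition 6.8). They note that the geometric constants are not matched (Remark 6.10).

The gap can be large. The best constant for such steps has order $\operatorname{Tr}F/\lambda_{\min}(F)$, which is $\kappa_Fd_{\rm eff}$ in their notation and can be of order $\kappa d$. We ask how much of this gap can be closed by choosing the batch sizes well.

### 1.1 Motivation: Online Estimation with Batch Windows

One of ZM's applications is a service system that learns from a stream of transactions. Such a system has no final iterate. The current parameter serves every transaction in the current batch, and gradients are observed at that parameter. The natural criterion is therefore the regret $\sum_t b_t\,\mathbb E\|\theta_t-\theta^\star\|_F^2$. A risk of $c/n$ after $n$ observations corresponds to regret $c\log N$.

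Batching delays updates, so it may seem that it can only increase regret. It does, however, make very long steps affordable. A long step leaves a large error in the stiff directions, and that error costs little if it is repaired with very small batches.

### 1.2 Contributions and scope

> **Main results (informal).** Each entry concerns the coefficient of $\log N$ in the regret.
>
> - **Proposition 4.1.** Nondecreasing batches cannot beat the order $\operatorname{Tr}(F/\mu)$.
> - **Theorem 5.6.** One schedule, depending only on $\mu$ and $M$, achieves $O(d\sqrt\kappa)$. It also achieves $\kappa^{o(1)}\operatorname{Tr}[(F/\mu)^{1/2}]$ for every $F$.
> - **Theorem 6.1.** Every linear method with uniformly subpolynomial regret pays at least $\frac14\operatorname{Tr}[(F/\mu)^{1/2}]$ at every $F$.
> - **Theorem 6.2.** For an explicit $F$, the order $d\sqrt\kappa$ is unavoidable even with known spectrum and adaptive steps and batches.

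The lower bounds are proved in the Gaussian location model. The upper bound extends locally to smooth losses with non-Gaussian noise (Proposition 5.7).

### 1.3 Organization

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 treats monotone batches. Sections 5 and 6 prove the upper and lower bounds, and Section 7 discusses them. Three classical auxiliary facts are proved in the appendix.

## 2. Literature Review and Positioning

**Regret of stochastic approximation.** Cumulative squared error was studied by Lai and Robbins (1979), who attain the optimal constant in one dimension by estimating the slope. Hazan, Agarwal and Kale (2007) obtain logarithmic regret for online gradient descent and for a Newton-type method. Averaging is efficient (Polyak and Juditsky, 1992), but it reports a point other than the one where the gradient is observed.

**Horizon-free step sizes.** For streaming least squares, Ge, Kakade, Kidambi and Netrapalli (2019, Theorem 4) show that single-sample SGD with stable predetermined steps loses a factor $\kappa/\log\kappa$ infinitely often. With a known horizon, the final iterate need lose only $\log\kappa$; see also Pan, Ye and Zhang (2022). Kornowski and Shamir (2026) prove a horizon-free obstruction for Lipschitz convex losses. We show that a barrier of order $\kappa$ persists for monotone batches, and falls to $\sqrt\kappa$ for oscillating ones.

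**Batch-size design.** Growing batches are classical (Byrd et al., 2012; Friedlander and Schmidt, 2012). Bordelon and Mori (2026) optimize steps and batches jointly in a continuous-time model. The preprint *The Sample Cost of Long Gradient Steps* allocates batches along long-step schedules to control terminal noise. These works concern the final output, whereas regret charges every intermediate iterate.

**Chebyshev steps and complex analysis.** The factorization in Section 5 is the fractal ordering of Chebyshev steps due to Lebedev and Finogenov (1971), whose stability was analyzed by Agarwal, Goel and Zhang (2021). Our additions are the batch sizes and the recursively inserted repair blocks. Analytic dependence on the curvature underlies noiseless lower bounds (Arjevani and Shamir, 2016) and gain-margin theory (Tannenbaum, 1980). We combine it with the resolvent inequality of Carleman (1921), so that regret takes the place of the iteration count. To our knowledge, neither half of the square-root law for regret was known.

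## 3. Problem Setup and Preliminaries

### 3.1 Data model and regret

Fix $0<\mu<M$ with $\kappa=M/\mu\ge2$. Let $\mathcal S$ be the set of symmetric $d\times d$ matrices with eigenvalues $\lambda_1,\dots,\lambda_d\in[\mu,M]$. Constants $C$ are universal unless subscripted.

For $F\in\mathcal S$, the observations $Z_1,Z_2,\dots$ are i.i.d. $\mathcal N(\theta^\star,F^{-1})$. The per-sample gradient is $F(\theta-Z)$. Thus the Hessian, the gradient covariance and the Fisher information all equal $F$.

Write $\theta(n)$ for the parameter in force after $n$ observations, and $\|v\|_F^2=v^\top Fv$. Define

$$
\mathrm{Reg}_N(F)=\sum_{n=0}^{N-1}\mathbb E\|\theta(n)-\theta^\star\|_F^2 .
$$

This is twice the expected cumulative excess log-loss. To normalize the initial error we draw $\theta^\star\sim\mathcal N(\theta_0,F^{-1})$. The posterior mean has risk $d/(n+1)$, so the unrestricted optimum is $d\log N+O(d)$.

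### 3.2 Classes of methods

**Definition 3.1 (Schedules and predictable rules).** Plain SGD is the recursion

$$
\theta_{t+1}=\theta_t-\eta_tF(\theta_t-\bar Z_t),
$$

where $\bar Z_t$ averages the next $b_t\ge1$ observations. With $N_t=\sum_{s<t}b_s$, we set $\theta(n)=\theta_t$ for $N_t\le n<N_{t+1}$.

A *schedule* is a sequence $(\eta_t,b_t)$ independent of $\theta^\star$ and the data. A *predictable rule* may choose $\eta_t\in\mathbb R$ and $b_t$ using $F$, $\theta^\star$, the observations $Z_1,\dots,Z_{N_t}$ and a random seed.

**Definition 3.2 (Linear methods).** A *linear method* has the form

$$
\theta(n)=\theta_0-\sum_{s<n}A_{ns}\,F\bigl(\theta(s)-Z_{s+1}\bigr).
$$

The real numbers $A_{ns}$ may be random, but are independent of $\theta^\star$ and the data.

Every schedule is a linear method. So are predetermined momentum, restart and averaging schemes, provided gradients are taken at the parameter in force.

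### 3.3 Reduction to one eigenvalue

A linear method acts separately on each eigenvector of $F$. Let $r(n;\lambda)$ be the contribution to $\mathbb E\|\theta(n)-\theta^\star\|_F^2$ of an eigenvector with eigenvalue $\lambda$. Put

$$
R_N(\lambda)=\sum_{n<N}r(n;\lambda),\qquad R_N^*=\sup_{\lambda\in[\mu,M]}R_N(\lambda).
$$

Then $\mathrm{Reg}_N(F)=\sum_iR_N(\lambda_i)$. For a deterministic schedule, $r_t=r(N_t;\lambda)$ satisfies

$$
r_{t+1}=(1-\eta_t\lambda)^2r_t+\frac{\eta_t^2\lambda^2}{b_t},\qquad r_0=1. \tag{1}
$$

## 4. The Barrier for Monotone Batch Sizes

The schedule $b_t=1$, $\eta_t=1/(M+\mu t)$ has $n\,r(n;\lambda)\le\lambda/\mu+o(1)$, uniformly in $\lambda$ (Pan, Ye and Zhang, 2022, Proposition 2). We first show what any improvement must give up.

**Proposition 4.1 (Linear dependence on the condition number).** Consider a deterministic schedule with $\eta_t\ge0$.

(a) If $b_t$ is nondecreasing, then for all $\lambda\in[\mu,M]$ and every $N$ of the form $N_{T+1}$,

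$$
R_N(\lambda)\ge\frac1{640}\,\frac\lambda\mu\,\log\frac N{R_N^*}.
$$

(b) For arbitrary batch sizes, $\limsup_n\sup_{\lambda\in[\mu,M]}n\,r(n;\lambda)\ge\kappa/640$.

*Proof.* **Step 1 (steps are costly).** Put $\alpha=\eta_t\lambda$, $c=b_tr_t$ and $s=b_tr_{t+1}=(1-\alpha)^2c+\alpha^2$. We claim that

$$
\alpha\le\log(s/c)+5c+2s .
$$

If $4c\le\alpha\le\frac12$, then $s/c\ge1+2\alpha\ge e^\alpha$. Otherwise $\alpha\le4c+2s$, and minimizing $s$ over $\alpha$ gives $s/c\ge1/(1+c)\ge e^{-c}$. This proves the claim.

Summing, and using $\log r_T\le b_{T-1}r_T$, we obtain

$$
\lambda\sum_{t<T}\eta_t\le5\sum_{t<T}b_t(r_t+r_{t+1}).
$$

**Step 2 (steps are necessary).** Let $N=N_{T+1}$. For each $\lambda'\in[\mu,2\mu]$, some $t\le T$ has $r_t\le R_N^*/N$ at that eigenvalue. By (1),

$$
\log(N/R_N^*)\le2\sum_{t<T}\log^-|1-\eta_t\lambda'|,
$$

where $\log^-=\max(-\log,0)$. With $a=\eta_t\mu$, the mean of $\log^-|1-\eta_t\lambda'|$ over $[\mu,2\mu]$ is at most $4a$ if $a\le\frac14$. Otherwise it is at most $2/a\le32a$. Together with Step 1, this gives

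$$
\frac\lambda\mu\log\frac N{R_N^*}\le320\sum_{t<T}b_t(r_t+r_{t+1}). \tag{2}
$$

**Step 3 (conclusion).** Under (a), the sum in (2) is at most $2R_N(\lambda)$.

For (b), suppose the limit superior is a finite number $c^*$. Then $R_N^*\le(c^*+o(1))\log N$. Since $\sum_{t<T}b_t/N_{t+1}\le1+\log N$, the sum in (2) is at most $(2c^*+o(1))\log N$. Take $\lambda=M$. ∎

**Remark 4.2.** Regret contains the terms $b_tr_t$ of (2), but not the terms $b_tr_{t+1}$. A better schedule must therefore sometimes have $b_{t+1}\ll b_t$.

## 5. Upper Bound: Long Steps with Oscillating Batches

### 5.1 Blocks

Throughout this section $x=\lambda/M\in(0,1]$, and steps are measured by $h=\eta M$.

A *block* is a finite list of pairs $(h,b)$ of positive reals. Applied to a state $r\ge0$, a pair incurs cost $br$ and then replaces $r$ by $(1-hx)^2r+h^2x^2/b$. A block with input $r$ therefore has

$$
\text{output }Pr+W\qquad\text{and}\qquad\text{cost }Er+K,
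$$

where $P,W,E,K$ are nonnegative functions of $x$ and $P=\prod(1-hx)^2$. For block 1 followed by block 2,

$$
P=P_1P_2,\quad W=P_2W_1+W_2,\quad E=E_1+P_1E_2,\quad K=K_1+K_2+W_1E_2. \tag{3}
$$

We write $\beta\mathsf B$ for the block $\mathsf B$ with all batch sizes multiplied by $\beta$. Its coefficients are $P$, $W/\beta$, $\beta E$ and $K$.

### 5.2 The construction

Write $x=\sin^2\omega$. For $\varphi\in[\pi/4,\pi/2]$ set

$$
p_j^\varphi(x)=1-\frac{\sin^2(2^j\omega)}{\sin^2\varphi}\in[-1,1].
$$

Applying the identity

$$
1-\frac{\sin^22u}{\sin^22\psi}=\Bigl(1-\frac{\sin^2u}{\sin^2\psi}\Bigr)\Bigl(1-\frac{\sin^2u}{\cos^2\psi}\Bigr)
$$

$j$ times gives

$$
p_j^\varphi=(1-hx)\prod_{i<j}p_i^{\varphi_i},\qquad h=\frac1{\sin^{2}(2^{-j}\varphi)},\qquad\varphi_i=\frac\pi2-2^{i-j}\varphi. \tag{4}
$$

Here $1\le h\le4^{j+1}$ and $\varphi_i\in[\pi/4,\pi/2]$.

We define blocks $\mathsf C_j^\varphi$ and $\mathsf D_j$ recursively. Let $\mathsf C_0^\varphi$ be the single pair $(1/\sin^2\varphi,\,1)$, and let

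$$
\mathsf D_j=\mathsf C_0^{\pi/2}\,\mathsf C_1^{\pi/2}\cdots\mathsf C_j^{\pi/2}.
$$

For $j\ge1$ put

$$
\ell=\ell_j=\lceil j^{1/3}\rceil,\qquad k=j-\ell,\qquad\beta_i=j^216^{i-j},\qquad\rho_i=4^{i-j}+j^{-2}.
$$

Note that $0\le k<j$. With $h$ and $\varphi_i$ as in (4), define

$$
\begin{aligned}
\mathsf X&=(h,1)\ [\beta_0\mathsf D_0]\cdots[\beta_k\mathsf D_k]\ [\rho_0\mathsf C_0^{\varphi_0}]\cdots[\rho_{j-1}\mathsf C_{j-1}^{\varphi_{j-1}}],\\
\mathsf C_j^\varphi&=[j^{-2}\mathsf D_k]\ \mathsf X\ [j^{-2}\mathsf D_k].
\end{aligned} \tag{5}
$$

The parts have separate purposes. The long step and the blocks $\rho_i\mathsf C_i^{\varphi_i}$ reproduce (4). The *repair blocks* $\beta_i\mathsf D_i$ remove the error created by the long step, stiffest directions first, with batches that grow as the error falls. The two *end blocks* stop errors in stiff directions from accumulating across levels. All inserted blocks lie at least $\ell$ levels lower, so they change the total length by only a constant factor.

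### 5.3 Estimates

**Lemma 5.1 (Contraction).** We have $P(\mathsf X)\le1$, $P(\mathsf C_j^\varphi)\le(p_j^\varphi)^2\le1$, and

$$
P(\mathsf D_j)\le\min\{1,(4^{j+1}x)^{-2}\}.
$$

*Proof.* Use induction on $j$. The inserted blocks have $P\le1$, so (4) gives the first two claims. The third follows from

$$
\prod_{i\le j}p_i^{\pi/2}=\prod_{i\le j}\cos^2(2^i\omega)=\frac{\sin^2(2^{j+1}\omega)}{4^{j+1}x}.\qquad∎
$$

For fixed $x$, define

$$
q_j=\min(1,4^jx)^2,\qquad
\Lambda_j=\sup_{i\le j,\ \varphi}\max\Bigl\{E(\mathsf C_i^\varphi),\frac{W(\mathsf C_i^\varphi)}{q_i}\Bigr\},\qquad
K_j=\sup_\varphi K(\mathsf C_j^\varphi).
$$

Then $1\le\Lambda_0\le4$ and $K_0=0$.

**Lemma 5.2 (Flat directions).** There is a universal $C_0\ge4$ such that $\Lambda_j\le C_0$ whenever $4^jx\le\frac12$.

*Proof.* Consider the two sums $\sum b$ and $16^{-i}\sum h^2/b$ over the pairs of $\mathsf C_i^\varphi$. Suppose both are at most $c$ for all $i<j$ and all $\varphi$. For $i<j$, the block $\mathsf D_i$ then has $\sum b\le jc$ and $\sum h^2/b\le2\cdot16^ic$. By (5), the two sums at level $j$ are at most

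$$
1+c\Bigl(\frac13+\frac3j+2j^316^{-\ell}\Bigr)
\qquad\text{and}\qquad
16+c\Bigl(\frac13+\frac2j+4j^216^{-\ell}\Bigr).
$$

Both brackets are at most $\frac12$ for large $j$. Hence both sums are bounded by a universal $C_0$ at all levels.

If $4^jx\le\frac12$, every step of $\mathsf C_i^\varphi$ with $i\le j$ has $|1-hx|\le1$. Therefore $E\le\sum b\le C_0$ and $W\le x^2\sum h^2/b\le C_0q_i$. ∎

**Lemma 5.3 (One level).** Let $j\ge1$ and $Q_j=200j^416^{\ell}$. Then

$$
\max\{E(\mathsf C_j^\varphi),\,W(\mathsf C_j^\varphi)/q_j\}\le2j^3\Lambda_k+P(\mathsf D_k)\,Q_j\Lambda_{j-1}, \tag{6}
$$

$$
K_j\le\sum_{i<j}K_i+(j+2)\sum_{i\le k}K_i+Q_j^2\Lambda_{j-1}^2q_j. \tag{7}
$$

*Proof.* Write $\Lambda=\Lambda_{j-1}$. By (3) and Lemma 5.1, for $i\le k$,

$$
E(\mathsf D_i)\le j\Lambda_k,\qquad W(\mathsf D_i)\le j\Lambda_kq_i,\qquad K(\mathsf D_i)\le\sum_{u\le i}K_u+j^2\Lambda^2q_j. \tag{8}
$$

Run $\mathsf X$ from input $r$, and put

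$$
v=r+17\Lambda q_j,\qquad a=\max(1,4^{j+1}x)^2 .
$$

Directly from the definitions and Lemma 5.1,

$$
(1-hx)^2\le a\le16^{j+1},\qquad16^jx^2\le aq_j,\qquad aP(\mathsf D_i)\le16^{j-i}.
$$

**Step 1 (the repair blocks).** After the long step, the state is at most $a(r+16q_j)$. The $i$th repair block adds noise

$$
W(\beta_i\mathsf D_i)\le16^{j-i}q_i\Lambda/j\le aq_j\Lambda/j .
$$

There are at most $j$ repair blocks, and each has $P\le1$. So each receives an input of at most $av$. The output of the $i$th is then at most

$$
P(\mathsf D_i)\,av+16^{j-i}q_i\Lambda/j\le2\cdot16^{j-i}v .
$$

It follows that the input of the $i$th is at most $2\cdot16^{j-i+1}v$; for $i=0$ this uses $a\le16^{j+1}$. Since $E(\beta_i\mathsf D_i)\le j^316^{i-j}\Lambda$, that block costs at most $K(\mathsf D_i)+32j^3\Lambda v$.

**Step 2 (the rest of $\mathsf X$).** The state after the repair blocks is at most $2\cdot16^\ell v$. Each block $\rho_i\mathsf C_i^{\varphi_i}$ has $P\le1$ and adds at most $j^2\Lambda q_j$. All their inputs and outputs are therefore at most $3j^316^\ell v$. Their coefficients $E$ sum to at most $2\Lambda$.

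Apart from the terms $K$ of its bracketed blocks, $\mathsf X$ thus costs at most

$$
r+32j^4\Lambda v+6j^316^\ell\Lambda v\le9j^416^\ell\Lambda v .
$$

This holds for all $r\ge0$. Hence $E(\mathsf X)\le Q_j\Lambda$ and $W(\mathsf X)\le Q_j\Lambda q_j$, and $K(\mathsf X)$ exceeds the sum of those terms by at most $Q_j\Lambda^2q_j$.

**Step 3 (the end blocks).** Each end block has $E\le\Lambda_k/j$ and $W\le j^3\Lambda_kq_j$. In (3), the first multiplies $E(\mathsf X)$ by $P(\mathsf D_k)$, and the second does the same to $W(\mathsf X)$. Together with $P(\mathsf X)\le1$, this gives (6).

The cross terms between the three parts of $\mathsf C_j^\varphi$ total at most $(j^3Q_j+j^2+Q_j)\Lambda^2q_j$. There are at most $j+2$ blocks of type $\mathsf D$ in (5). Applying (8) to each gives (7). ∎

The factor $Q_j$ is large. For each $x$, however, it acts at only a few levels.

**Lemma 5.4 (Subexponential growth).** For every $\gamma>0$, we have $\Lambda_J\le C_\gamma2^{\gamma J}$ for all $J$ and $x$.

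*Proof.* Let $L_j=\max_{i\le j}2^{-\gamma i}\Lambda_i$. Choose $j_0$ so that $4j^3\le2^{\gamma\ell_j}$ for all $j\ge j_0$. We have three bounds.

1. If $j=0$ or $4^jx\le\frac12$, then $L_j\le C_0$ by Lemma 5.2.
2. If $j\ge j_0$ and $4^jx\ge4^{\ell_j}\sqrt{2Q_j}$, then $P(\mathsf D_k)Q_j\le\frac12$. By (6), $\Lambda_j\le\max(\Lambda_{j-1},4j^3\Lambda_k)$, so $L_j=L_{j-1}$.
3. For every $j\ge1$, (6) gives $L_j\le2Q_jL_{j-1}$.

An index $j\le J$ not covered by the first two bounds satisfies $j<j_0$ or $\frac12<4^jx<4^{\ell_J}\sqrt{2Q_J}$. There are at most $j_0+O(J^{1/3})$ such indices, whatever $x$ is. Each contributes a factor $2^{O(J^{1/3})}$. Therefore

$$
\Lambda_J\le C_0\,2^{\gamma J+O_\gamma(J^{2/3})}.
$$

Apply this with $\gamma/2$ in place of $\gamma$. ∎

**Lemma 5.5 (One period).** Let $J$ be the least integer with $4^J\ge\kappa$. The block $\mathsf D_J$ has at most $C\sqrt\kappa$ pairs. For $x\in[1/\kappa,1]$ and $\gamma\in(0,\frac12)$, its coefficients satisfy

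$$
P\le\frac1{16},\qquad K+EW\le C_\gamma\sqrt\kappa\;x^{1/2-\gamma}.
$$

*Proof.* The bound on $P$ follows from Lemma 5.1.

Let $f_j$ be the last term of (7), and set $\sigma_j=\max_{i\le j}2^{-i}\sum_{u\le i}K_u$. Then (7) gives

$$
\sigma_j\le\bigl(1+(j+2)2^{-\ell_j}\bigr)\sigma_{j-1}+2^{-j}f_j .
$$

Since $\sum_j(j+2)2^{-\ell_j}<\infty$, it follows that

$$
\sum_{j\le J}K_j\le C2^J\Bigl(K_0+\sum_{j\ge1}2^{-j}f_j\Bigr). \tag{9}
$$

By Lemma 5.4, $f_j\le C_\gamma4^{\gamma j}\min(1,4^jx)^2$. Splitting the series in (9) at $4^jx=1$ bounds it by $C_\gamma x^{1/2-\gamma}$.

The product $EW$ and the sum of the cross terms in $K(\mathsf D_J)$ are each at most

$$
(J+1)^2\Lambda_J^2\le C_\gamma4^{\gamma J}\le C_\gamma2^Jx^{1/2-\gamma},
$$

where we used $x\ge4^{-J}$. As $2^J\le2\sqrt\kappa$, the cost bound follows.

Finally, the lengths of the blocks $\mathsf C_j^\varphi$ satisfy (7) with $f_j=1$ and initial value $1$. So (9) also bounds the number of pairs. ∎

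### 5.4 The schedule

Fix $B$ so large that all batch sizes of $B\mathsf D_J$ are at least $2$. The *ideal schedule* runs the block $2^mB\mathsf D_J$ in epoch $m=0,1,2,\dots$. Let $\tau_t$ be the sum of its first $t$ batch sizes.

For $U\in[1,2]$, the actual schedule takes $\eta_t=h_t/M$ and $N_t=\lceil U\tau_t\rceil$.

**Theorem 5.6 (Square-root upper bound).** Take the smallest admissible $B$. For $\gamma\in(0,\frac12)$ and $F\in\mathcal S$, put

$$
D_\gamma(F)=\sum_{i=1}^d\sqrt{\frac{\lambda_i}\mu}\,\Bigl(\frac M{\lambda_i}\Bigr)^{\gamma}\ \le\ d\sqrt\kappa .
$$

(a) For every fixed $U$ and all $N\ge1$,

$$
\mathrm{Reg}_N(F)\le C_\gamma D_\gamma(F)\log(2N)+C_\kappa d .
$$

The schedule makes at most $C\sqrt\kappa\log(2N)$ updates during the first $N$ observations.

(b) If $U$ is drawn once, uniformly on $[1,2]$, then

$$
\limsup_{n\to\infty}\ n\,\mathbb E\|\theta(n)-\theta^\star\|_F^2\le C_\gamma D_\gamma(F).
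$$

*Proof.* Fix an eigenvalue, and let $E,W,K$ be the coefficients of $\mathsf D_J$. Since $P\le\frac1{16}$, the ideal state at the start of epoch $m$ is at most

$$
16^{-m}+\sum_{i<m}16^{-(m-1-i)}\frac W{2^iB}\le16^{-m}+\frac{3W}{2^mB}.
$$

The ideal cost of that epoch is therefore at most

$$
8^{-m}BE+3EW+K. \tag{10}
$$

Each actual batch size lies between one half and three times the ideal one. By (1), the actual state is at most twice the ideal state. The actual cost is then at most six times the ideal cost.

The first $N$ observations meet at most $\log_2(2N)$ epochs, and $BE\le C_\kappa$. Summing (10) over epochs and eigenvalues, with Lemma 5.5, proves (a).

For (b), let $\bar r(s)$ be the $t$th ideal state for $\tau_t\le s<\tau_{t+1}$. We have $\theta(n)=\theta_t$ exactly when $\tau_t\le n/U<\tau_{t+1}$. Hence

$$
r(n;\lambda)\le2\int_1^2\bar r(n/u)\,du\le\frac8n\int_{n/2}^n\bar r(s)\,ds .
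$$

Epoch boundaries are proportional to $2^m-1$, so $[n/2,n]$ meets at most two epochs. By (10), the last integral is at most $6EW+2K+o(1)$. Apply Lemma 5.5 and sum over eigenvalues. ∎

### 5.5 General losses

**Proposition 5.7 (Local extension).** Let $\nabla L(\theta^\star)=0$ and $H=\nabla^2L(\theta^\star)\in\mathcal S$. Let $\nabla^2L$ be Lipschitz on a ball $\mathcal U$ around $\theta^\star$. Suppose that whenever $\theta_t\in\mathcal U$, the mini-batch gradient is $\nabla L(\theta_t)+\xi_t$, where $\xi_t$ has conditional mean zero and conditional covariance at most $G/b_t$.

Fix $U=1$ and $\delta>0$. If $\theta_0$ is close enough to $\theta^\star$ and $B$ is large enough, there is an event $\Omega$ of probability at least $1-\delta$ such that

$$
\mathbb E\Bigl[\mathbf 1_\Omega\sum_{n<N}\|\theta(n)-\theta^\star\|_H^2\Bigr]\le C\sqrt\kappa\,\operatorname{Tr}(H^{-1}G)\log N+O(1).
$$

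*Proof.* Put $e_t=\theta_t-\theta^\star$. Define the linearized process by $\bar e_0=e_0$ and

$$
\bar e_{t+1}=(I-\eta_tH)\bar e_t-\eta_t\xi_t\mathbf 1\{\theta_0,\dots,\theta_t\in\mathcal U\}.
$$

In an eigenbasis of $H$, the quantity $\lambda_i\mathbb E\bar e_{t,i}^2$ obeys the recursion (1) as an upper bound, with the noise multiplied by $G_{ii}/\lambda_i$. The proof of Theorem 5.6 therefore gives the claimed bound for $\bar e$.

Let $m(t)$ be the epoch of step $t$. Let $C'$ denote constants depending on the problem but not on $B$ or $e_0$. Each full epoch contracts by a factor $\frac14$, so

$$
\Bigl\|\prod_{s<u<t}(I-\eta_uH)\Bigr\|\le C'4^{m(s)-m(t)},\qquad
\mathbb E\|\bar e_t\|^2\le C'\bigl(\|e_0\|^2+B^{-1}\bigr)2^{-m(t)}.
$$

For small $\varrho>0$, let $\Omega$ be the event that $\|\bar e_t\|\le\varrho2^{-m(t)/3}$ for all $t$. By Markov's inequality and a union bound, its complement has probability at most $C'\varrho^{-2}(\|e_0\|^2+B^{-1})$.

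On $\Omega$, suppose $\|e_s\|\le2\varrho2^{-m(s)/3}$ for all $s<t$. These iterates lie in $\mathcal U$, and their Taylor remainders are at most $C'\|e_s\|^2$. The product bound gives

$$
\|e_t-\bar e_t\|\le C'\varrho^22^{-2m(t)/3},
$$

which closes the induction if $\varrho$ is small. Since $b_t=O(2^{m(t)})$, the series $\sum_tb_t\|e_t-\bar e_t\|^2$ is bounded on $\Omega$ by a deterministic constant. Choose $\varrho$ first, and then $e_0$ and $B$. ∎

## 6. Lower Bounds

Both proofs regard the curvature as a complex variable $z$. At $z=0$ the method does not move, so it accumulates error $N$. On $[\mu,M]$ it accumulates little. Small regret at one real curvature limits the growth in $z$, and Lemma A.2 turns these three facts into a bound.

### 6.1 Linear methods

**Theorem 6.1 (Lower bound at every eigenvalue).** For every linear method with $R_N^*<\infty$ and every $\lambda\in[\mu,M]$,

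$$
R_N(\lambda)\ge\frac14\sqrt{\frac\lambda\mu}\,\log\frac N{eR_N^*}.
$$

In particular, if $R_N^*=N^{o(1)}$, then every $F\in\mathcal S$ satisfies

$$
\liminf_{N\to\infty}\frac{\mathrm{Reg}_N(F)}{\log N}\ge\frac14\operatorname{Tr}\bigl[(F/\mu)^{1/2}\bigr].
$$

*Proof.* **Step 1 (regret as a resolvent norm).** The matrix $A=(A_{ns})_{0\le n,s<N}$ is strictly lower triangular. Hence $S(z)=(I+zA)^{-1}$ is a polynomial in $z$.

Along an eigenvector with eigenvalue $\lambda$, let $y_n$ be the coordinate of $\sqrt\lambda\,(\theta(n)-\theta^\star)$. Then

$$
y=y_0\mathbf 1-\lambda A(y+\xi),
$$

where $y_0,\xi_0,\dots,\xi_{N-1}$ are independent standard normals, independent of $A$. Thus $y=y_0S(\lambda)\mathbf 1-(I-S(\lambda))\xi$. With $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm,

$$
R_N(\lambda)=\mathbb E\|S(\lambda)\mathbf 1\|^2+\mathbb E\|I-S(\lambda)\|_{\rm HS}^2 .
$$

**Step 2 (complex curvature).** Put $f(z)=S(z)\mathbf 1$, so that $\|f(0)\|^2=N$. The identity

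$$
I+zA=(I+\lambda A)\bigl(I+(z/\lambda-1)(I-S(\lambda))\bigr)
$$

and Lemma A.1 give

$$
\log\|f(z)\|^2\le1+\log\|f(\lambda)\|^2+|z/\lambda-1|^2\,\|I-S(\lambda)\|_{\rm HS}^2 .
$$

By Jensen's inequality, for all $z\in\mathbb C$ and $\lambda\in[\mu,M]$,

$$
\mathbb E\log\|f(z)\|^2\le1+\log R_N(\lambda)+|z/\lambda-1|^2R_N(\lambda). \tag{11}
$$

**Step 3 (averaging).** Let $\nu$ be the measure of Lemma A.2 for $[\mu,\lambda]$. For $z$ in this interval, apply (11) with $z$ in place of $\lambda$. For all other $z$, apply it as written.

The positive parts of $\log\|f(z)\|^2$ have locally bounded expectations, so Fubini's theorem applies. Integrating against $\nu$ yields

$$
\log N\le1+\log R_N^*+4\sqrt{\mu/\lambda}\;R_N(\lambda).\qquad∎
$$

### 6.2 Known spectrum and adaptive batching

Theorem 6.1 requires one method to work on a whole interval of curvatures. A sufficiently rich spectrum imposes this requirement within a single known instance.

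**Theorem 6.2 (One hard instance).** Let $d=10m$ with $m\ge\sqrt\kappa\log^2\kappa$. Let $F$ have the eigenvalues $\mu\kappa^{i/m}$ for $0\le i<m$, each with multiplicity five, and the eigenvalue $M$ with multiplicity $5m$. Every linear method and every predictable rule, even one designed for this $F$, satisfies

$$
\liminf_{N\to\infty}\frac{\mathrm{Reg}_N(F)}{\log N}\ge\frac{d\sqrt\kappa}{50}.
$$

*Proof.* Fix $N$ with $R=\mathrm{Reg}_N(F)<\infty$. Split an eigenbasis into $2m$ groups of five vectors with a common eigenvalue. Let group $g$ have eigenvalue $\lambda_g$ and contribute $R^g$ to $R$.

We claim that there is a random polynomial $f$ with $\|f(0)\|^2=N$ such that, for all $g$ and $z$,

$$
\mathbb E\log\|f(z)\|^2\le1+\log R^g+|z/\lambda_g-1|^2R^g. \tag{12}
$$

For a linear method this follows from (11). Consider now a predictable rule.

**Step 1 (a supermartingale).** Let $V_t$ be the squared Fisher error of $\theta_t$ in group $g$. Put $\alpha=\eta_t\lambda_g$ and $\delta=|z/\lambda_g-1|$. Let $\mathcal F_t$ be the information available when $(\eta_t,b_t)$ is chosen. By Lemma A.3,

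$$
\mathbb E[V_{t+1}^{-1}\mid\mathcal F_t]\le\bigl((1-\alpha)^2V_t+\alpha^2/b_t\bigr)^{-1}.
$$

By Cauchy–Schwarz,

$$
|1-\eta_tz|^2\le(|1-\alpha|+\delta|\alpha|)^2\le\bigl((1-\alpha)^2V_t+\alpha^2/b_t\bigr)\bigl(V_t^{-1}+\delta^2b_t\bigr).
$$

Since $1+u\le e^u$, the process

$$
Y_t=V_t^{-1}\prod_{s<t}|1-\eta_sz|^2e^{-\delta^2b_sV_s}
$$

is a nonnegative supermartingale. Lemma A.3 also gives $\mathbb EY_0\le1$.

**Step 2 (stopping).** Draw $n$ uniformly from $\{0,\dots,N-1\}$, independently of everything else, and adjoin it to $\mathcal F_0$. Let $T=\min\{t:N_{t+1}>n\}$. This is a bounded stopping time, because $N_{t+1}$ is $\mathcal F_t$-measurable. Moreover,

$$
\mathbb E[NV_T]=R^g,\qquad\mathbb E\sum_{t<T}b_tV_t\le R^g,\qquad\mathbb EY_T\le1 .
$$

Set $f(z)=\sqrt N\prod_{t<T}(1-\eta_tz)$, which does not depend on $g$. Then

$$
\log|f(z)|^2=\log Y_T+\log(NV_T)+\delta^2\sum_{t<T}b_tV_t .
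$$

Jensen's inequality gives (12). The same identity shows that the positive parts have locally bounded expectations.

**Step 3 (averaging).** Every $z\in[\mu,M]$ has $|z/\lambda_g-1|\le(\log\kappa)/m$ for some group $g$. Also, some group with $\lambda_g=M$ has $R^g\le R/m$. Use the former in (12) on the interval, and the latter off it. Lemma A.2 gives

$$
\log N\le1+\log R+\frac{R\log^2\kappa}{m^2}+\frac{4R}{m\sqrt\kappa}\le1+\log R+\frac{50R}{d\sqrt\kappa}.
$$

Let $N\to\infty$. ∎

**Corollary 6.3 (Matching dependence on the condition number).** The infimum of

$$
\limsup_{N\to\infty}\ \sup_{F\in\mathcal S}\ \frac{\mathrm{Reg}_N(F)}{d\log N}
$$

over each class is as follows, with universal implied constants.

| Class of methods | Optimal value |
|---|---|
| Deterministic schedules with $\eta_t\ge0$ and nondecreasing batches | $\Theta(\kappa)$ |
| All deterministic schedules | $\Theta(\sqrt\kappa)$ |
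| All linear methods | $\Theta(\sqrt\kappa)$ |
| All predictable rules, for $d$ as in Theorem 6.2 | $\Theta(\sqrt\kappa)$ |

*Proof.* For a linear method, a finite value implies $R_N^*=O(\log N)$. The lower bounds are then Proposition 4.1(a) and Theorems 6.1 and 6.2. The upper bounds come from the inverse-time schedule of Section 4 and from Theorem 5.6 with $\gamma=\frac14$. ∎

## 7. Discussion

### 7.1 Summary of Contributions

The van Trees constant is $d=\operatorname{Tr}[(F/\mu)^0]$, and the Robbins–Monro constant has order $\operatorname{Tr}(F/\mu)$. For online linear methods, the optimal exponent lies halfway between. Plain SGD reaches it through its steps and batch sizes alone, and momentum cannot improve the order further.

### 7.2 Implications for Sampling-Budget Design

Outside the small-step regime, temperature does not summarize a sampling design. Any deterministic temperature profile can be implemented with single-sample batches, yet every such implementation loses a factor of order $\sqrt\kappa$ against Theorem 5.6 in the worst case. This is consistent with ZM's diffusion limit, since all our steps are at least $1/M$.

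### 7.3 Limitations and Future Work

The universal constant in our construction is enormous, and the logarithmic term dominates only after a transient that depends on $\kappa$. The schedule establishes the optimal order and is not a practical recommendation.

The worst-case bounds match up to constants. The bounds for an individual eigenvalue differ by the factor $C_\gamma(M/\lambda)^\gamma$, and we have not determined the exact form of this factor.

The lower bounds do not cover matrix preconditioners, steps that depend on the current batch, or methods that deploy one point while differentiating at another. For nonquadratic losses, our upper bound is only local.

## Appendix A. Technical Lemmas

**Lemma A.1 (Carleman's inequality).** If $T$ is a strictly lower triangular complex $N\times N$ matrix, then $\|(I+T)^{-1}\|_{\rm op}^2\le\exp(1+\|T\|_{\rm HS}^2)$.

*Proof.* Let $s_1\le\dots\le s_N$ be the squared singular values of $I+T$. Their product is $1$ and their sum is $N+\|T\|_{\rm HS}^2$. Hence

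$$
s_1^{-1}=\prod_{i\ge2}s_i\le\exp\sum_{i\ge2}(s_i-1)\le\exp(1+\|T\|_{\rm HS}^2).\qquad∎
$$

**Lemma A.2 (A two-constants estimate).** For $0<\mu\le\lambda$ there is a compactly supported probability measure $\nu$ on $\mathbb C$ such that

$$
\log\|f(0)\|\le\int\log\|f\|\,d\nu
$$

for every vector-valued polynomial $f$, and

$$
\int_{\mathbb C\setminus[\mu,\lambda]}|z/\lambda-1|^2\,d\nu(z)\le4\sqrt{\mu/\lambda}.
$$

*Proof.* Scale so that $\lambda=1$. If $\mu\ge\frac1{16}$, take the point mass at $0$. Otherwise let

$$
z(w)=\frac{1+\mu}2-\frac{1-\mu}4\Bigl(w+\frac1w\Bigr),\qquad w_0=\frac{1+\sqrt\mu}{1-\sqrt\mu}\in(1,e).
$$

This map sends the unit circle onto $[\mu,1]$, and $z(w_0)=0$. Let $\nu$ be the image of the harmonic measure of the annulus $1<|w|<e$ at $w_0$. The first claim holds because $\log\|f(z(w))\|$ is subharmonic.

The outer circle has mass $\log w_0\le2\sqrt\mu/(1-\mu)$. On that circle,

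$$
|z-1|^2\le(1-\mu)^2\Bigl(\frac{e+2+e^{-1}}4\Bigr)^2\le2(1-\mu).
$$

Multiplying these two bounds gives the second claim. ∎

**Lemma A.3 (An inverse moment).** If $y\in\mathbb R^5$ and $\xi\sim\mathcal N(0,I_5)$, then $\mathbb E\|y+\sigma\xi\|^{-2}\le(\|y\|^2+\sigma^2)^{-1}$.

*Proof.* This bound is familiar from James–Stein estimation. For $\epsilon>0$ let $u(y,t)=(\epsilon+\|y\|^2+t)^{-1}$. Then

$$
\tfrac12\Delta u=-5u^2+4\|y\|^2u^3\le-u^2=\partial_tu .
$$

For a standard Brownian motion $B_t$, the function $t\mapsto\mathbb E\,u(y+B_t,\sigma^2-t)$ is therefore nonincreasing on $[0,\sigma^2]$. Compare its endpoints and let $\epsilon\downarrow0$. ∎
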